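# THE ELASTIC ENERGIES OF CABLE TRUSSES

Claude

*Autonomous unpublished manuscript*

#### Abstract

The energies of finite trusses of linearly elastic cables are described, for small displacements and in two or more dimensions. When the anchors surround the movable terminals, these energies are exactly the non-negative, differentiable, piecewise quadratic functions with a convex square root. For unanchored trusses and for periodic nets the closure of the set of energies is found, and exact realization is proved under a strict admissibility condition on the forces.

**1. Introduction.** Dorn [1] illustrated his duality theorem by a truss of bars, a problem which contains no inequalities. Inequalities appear as soon as the members can carry only tension. The energy, as a function of the displacements of a few terminal joints, then ceases to be a quadratic form. This paper asks which functions it can be.

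For bars the answer is known. Every positive semi-definite form which vanishes on rigid motions occurs [2, 3], and the corresponding result for elasticity tensors goes back to Milton and Cherkaev [4]. For cables the closest work is that of Milton [5] and of Bouchitté, Mattei, Milton and Seppecher [6]. They found the cone of loads which can be carried in tension, and built webs which carry only prescribed loads. Those are results of statics, and do not determine the possible relations between load and displacement. In circuit theory, Chua and Curtin [7] treated a related synthesis problem, with piecewise linear resistors as elements.

Three necessary conditions on the energy are derived in Sec. 3. It is differentiable and piecewise quadratic, its square root is convex, and its gradient lies in the cone of admissible loads. Section 6 proves the converse, provided that the gradient lies in the relative interior of this cone wherever the energy is positive. The realization is exact, holds for all displacements, and uses finitely many cables of finite stiffness. The last two conditions by themselves describe all limits of energies.

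The proviso disappears if the anchors surround the movable terminals, or if struts are allowed. In these cases the characterization is complete (Sec. 7). For unanchored cables the proviso cannot simply be dropped, and I do not determine which of the remaining boundary functions are exact energies. Members may cross without being joined, and no bound on their number is given. Periodic nets are treated in Sec. 8.

The proof has two ingredients. The mechanical one (Sec. 4) couples the single-load webs of [5, 6] by arbitrary linear equations. The geometric one (Sec. 5) turns a given function into a dual program, and rests on the piecewise linear isometries of Zalgaller and Krat [8, 9, 10]. Functions defined by such dual programs are studied in [11, Example 11.18] and [12]; here the program has to be found from the function.

**2. Notation.** A prime indicates transposition and $|x|$ is the Euclidean norm. Inequalities and the positive and negative parts $x_\pm$ are taken componentwise. The relative interior of $K$ is $\operatorname{ri}K$.

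A function is *piecewise quadratic* if its domain is a finite union of polyhedra, on each of which it is a polynomial of degree at most two. A map is *conical* if its domain is a finite union of polyhedral cones, on each of which it is linear. Such maps are continuous.

Throughout, $d\ge2$, and the *terminals* $x_1,\dots,x_n$ are distinct points which affinely span $R^d$. The interior of their convex hull is $\Omega$. A *load* $F=(F_1,\dots,F_n)$ assigns a force to each terminal. Define the pair loads $F^{ij}$ by

$$(F^{ij})'u=(x_i-x_j)'(u_i-u_j),$$

and let $\mathcal F$ be the convex cone which they generate. Since the terminals span $R^d$, a displacement $u$ annihilated by all $F^{ij}$ is an infinitesimal rigid motion.

The terminal displacements are prescribed as $u=Jt$, where $t\in R^k$ and $J$ is a fixed matrix. Thus $J=I$ if all terminals can be moved, and rows of zeros correspond to anchors. Put

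$$K=J'\mathcal F .$$

**3. Duality for webs.** A *web* is a finite graph whose vertices, or joints, have positions in $R^d$ and include the terminals. Its edges are cables of positive length. Cables interact only at joints which they share in the graph. The cable $e$ between joints $a,b$ has a compliance $c_e>0$, a slack $s_e$ of either sign, and the elongation

$$(x_a-x_b)'(u_a-u_b)/|x_a-x_b|.$$

Write the vector of elongations as $B't+A'w$, where $w$ lists the displacements of the non-terminal joints. Let $C=\operatorname{diag}(c_e)$.

The *energy* $W(t)$ is the value of Problem I:

$$\text{Minimize over } w:\quad \tfrac12\,|C^{-1/2}(B't+A'w-s)_+|^2. \tag{3.1}$$

By the duality theorem for programs of Type III in [1], it is also the value of Problem II, whose variables are the tensions $S$:

$$\text{Maximize:}\quad t'BS-s'S-\tfrac12S'CS\qquad\text{subject to}\quad AS=0,\quad S\ge0. \tag{3.2}$$

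Let $\omega$ denote tension divided by length. The equations $AS=0$ say that $\sum_b\omega_{ab}(x_a-x_b)$ vanishes at each non-terminal joint $a$. At the terminals these sums form the load $F$ carried by $S$, and $BS=J'F$.

Every energy is non-negative and has the following properties.

(a) $W$ is differentiable and piecewise quadratic.

(b) $\sqrt W$ is convex.

(c) $W(t+v)\ge W(t)$ whenever $(F^{ij})'Jv\ge0$ for all $i,j$.

For a finite convex function, (c) is equivalent to all subgradients lying in $K$.

The solution $S(t)$ of (3.2) is the projection of $C^{-1}(B't-s)$ on a polyhedral cone, in the norm defined by $C$. It is therefore continuous and piecewise affine. Since $\nabla W=BS(t)$, (a) follows. By (3.1), $\sqrt{2W}$ is a partial minimum of a convex function, which gives (b).

Property (c) is the result of [6] that every load carried in tension lies in $\mathcal F$. It can be seen from the star–mesh transformation. Delete a non-terminal joint $a$, and add $\omega_{ab}\omega_{ac}/\sum_h\omega_{ah}$ to $\omega_{bc}$ for each pair of its neighbors (add nothing if the denominator is zero). By equilibrium at $a$, the forces at the other joints are unchanged. Repetition leaves a non-negative combination of the $F^{ij}$.

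If $s\ge0$, then $W(0)=0$. If $s=0$, then $W$ is positively homogeneous of degree two.

**4. A class of realizable programs.** Call a web *primitive* if the solutions of $AS=0$, of whatever signs, are the multiples of a single strictly positive vector. In two and three dimensions the next lemma is essentially the theorem on uniloadable webs in [6], and the replacement of a junction by a small ring is taken from [5, 6].

**Lemma 1.** *Every $F\in\operatorname{ri}\mathcal F$ is carried in tension by a primitive web whose non-terminal joints lie in $\Omega$.*

*Proof.* A *star* consists of a non-terminal point $P\in\Omega$ joined to the vertices of a simplex of terminals which has $P$ in its relative interior. Stars are primitive.

Let $\alpha_i>0$, $\sum\alpha_i=1$, and suppose that $P=\sum\alpha_ix_i$ is not a terminal. The load with forces $\alpha_i(x_i-P)$ is a sum of loads of stars, because $\alpha$ is a convex combination of extreme representations of $P$. As $\alpha$ tends to the weights $\frac12,\frac12$ on $i,j$, this load tends to $F^{ij}/4$. The convex cone generated by stars is thus dense in $\mathcal F$, and so contains $\operatorname{ri}\mathcal F$. Choose finitely many stars such that every load near $F$ in the span of $\mathcal F$ is a strictly positive combination of their loads.

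Next, any segment $PQ\subset\Omega$ with non-terminal ends can be made a cable of a primitive web. Indeed, the vectors $x_i-P$ positively span $R^d$, so $P-Q$ is a positive combination of linearly independent ones. Join $P$ to the corresponding terminals, and treat $Q$ in the same way.

Select a cable $e_j$ in each star, and a segment $e_0\subset\Omega$ collinear with none of them. For each $j$ choose a segment $f_j\subset\Omega$ which crosses $e_0$ and $e_j$ at two distinct interior points and is parallel to neither. Take the crossings on $e_0$ to be distinct. Complete $e_0$ and each $f_j$ to primitive webs, and give them small positive tensions. The stars can then carry the rest of $F$ with strictly positive tensions. So far the components meet only at terminals.

At each chosen crossing $P$, let the two cables have unit directions $a,b$ and tensions $S_a,S_b$. For small $\delta$, cut out the segments with ends $P\pm\delta S_aa$ and $P\pm\delta S_bb$. Join the four new ends by a parallelogram with $\omega=1/(2\delta)$ on each side. All four corners are in equilibrium.

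Each corner has three pairwise non-parallel cables, so its equilibrium fixes the ratios of their tensions. In any solution of $AS=0$, therefore, the two parts of a cut cable have equal tension, and the crossing cables have tensions in the ratio $S_a:S_b$. The crossings connect all the components, so the whole web is primitive. ∎

**Lemma 2.** *Let $G_1,\dots,G_M\in\operatorname{ri}K$, let $\beta_1,\dots,\beta_M$ be real, and let $R$ be any matrix with $M$ columns. Then*

$$W(t)=\max\Big\{\sum_j\lambda_j(G_j't-\beta_j)-\tfrac12|\lambda|^2:\ R\lambda=0,\ \lambda\ge0\Big\} \tag{4.1}$$

*is the energy of a web whose non-terminal joints lie in $\Omega$. Its slacks may be taken non-negative if $\beta\ge0$, and zero if $\beta=0$.*

*Proof.* Choose loads $F^j\in\operatorname{ri}\mathcal F$ with $J'F^j=G_j$. For each row $i$ of $R$ take two new points in $\Omega$, all these points being distinct, and let $H^i$ be their pair load. Regard the new points for the moment as terminals, and let $\mathcal F^*$ be the cone of pair loads of the enlarged set.

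Extended by zero, $F^j$ lies in $\operatorname{ri}\mathcal F^*$. To see this, let a displacement $u$ be non-negative on $\mathcal F^*$ and vanish at $F^j$. It vanishes on $\mathcal F$, so after subtraction of a rigid motion it is zero at the original terminals. At a new point $P$ we then have $(P-x_i)'u_P\ge0$ for all $i$. Since $P\in\Omega$, this forces $u_P=0$. Hence $u$ vanishes on all of $\mathcal F^*$, as required.

It follows that $F^j+\epsilon\sum_iR_{ij}H^i\in\operatorname{ri}\mathcal F^*$ for a small $\epsilon>0$ and all $j$. By Lemma 1 this load is carried by a primitive web with tensions $S^j>0$.

Join these $M$ webs at the old and new terminals, and release the new ones. The tensions in the $j$th web must be $\lambda_jS^j$ with $\lambda_j\ge0$. Equilibrium at the released joints is precisely $R\lambda=0$, and the remaining load is $\sum\lambda_jF^j$. In the $j$th web choose equal compliances and equal slacks such that

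$$\sum_ec_e(S^j_e)^2=1,\qquad \sum_es_eS^j_e=\beta_j .$$

Then (3.2) becomes (4.1). ∎

**5. Two lemmas on folding.** The following theorem of Zalgaller and Krat will be used [8, 9]; see also [10, Corollary 1.3]. *A finite connected simplicial complex of Euclidean simplices, glued isometrically along faces, has a subdivision and a continuous map into a Euclidean space which is affine and distance preserving on every simplex of the subdivision.*

**Lemma 3.** *Let $Q$ be a function on a finite union of polyhedral cones. Suppose that on each cone it is a quadratic form, positive definite on the span of that cone. Then $Q=|y|^2$ for some conical map $y$.*

*Proof.* Subdivide the cones into a simplicial fan, and choose a point on each ray. In each cone take the simplex spanned by these points and the origin. The forms give these simplices Euclidean metrics which agree on common faces. Let $y$ be the directional derivative, at the origin, of the map furnished by the theorem. ∎

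A *folding* of a Euclidean space $E$ is a conical map $\phi$ from $E$ to a Euclidean space with $|\phi(p)|=|p|$. It is a linear isometry on each full-dimensional piece. Hence it does not increase distances, and

$$\phi(p)'\phi(q)\ge p'q. \tag{5.1}$$

Compositions and directional derivatives of foldings are foldings.

**Lemma 4.** *Let finitely many triples $(\sigma,\tau,N)$ be given, each consisting of two polyhedral cones in $E$ and a bilinear form. Suppose that, for some $c>0$,*

$$D(p,q):=|p-q|^2+2N(p,q)\ \ge\ c|p-q|^2\quad\text{on }\sigma\times\tau. \tag{5.2}$$

*Then there is one folding $\phi$ such that, for every triple,*

$$|\phi(p)-\phi(q)|^2\le D(p,q)\quad\text{on }\sigma\times\tau. \tag{5.3}$$

*Proof.* Call $u$ *bad* for a triple if $(u,u)$ is a limit of points of $\sigma\times\tau$ at which $N<0$. If there are no bad points, then the origin is not bad. By homogeneity $N\ge0$, and the identity map will do.

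Otherwise cover the bad points by distinct subspaces $L_1,\dots,L_m$ of a common dimension $h$. We use induction on $h$, the case just treated being $h=-1$.

(A) *The form near a general bad point.* Let $X$ be the union of the following subspaces, all of dimension less than $h$:

- the intersections $L_i\cap L_j$ with $i\ne j$;
- the intersections of $L_i$ with those hyperplanes, in fixed inequality descriptions of the cones, which do not contain $L_i$;
- the kernel of each quadratic form $N(w,w)$ on $L_i$, unless that form is identically zero on $L_i$.

Let $u\in L\setminus X$ be bad for $(\sigma,\tau,N)$, where $L=L_i$. Then $u\in\sigma\cap\tau$ and $N(u,u)=0$. Near $u$ both cones are invariant under translation along $L$. Denote their tangent cones there by $T_\sigma,T_\tau$.

For $w\in L$ near $u$, (5.2) gives $N(w,w)\ge0$. So $u$ is in the kernel of this form on $L$, and since $u\notin X$ the form vanishes on $L$. Thus $D$ has a minimum at each such $(w,w)$, whence

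$$N(a,w)\ge0\quad(a\in T_\sigma),\qquad N(w,b)\ge0\quad(b\in T_\tau).$$

Put

$$\sigma_0=\{a\in T_\sigma:N(a,u)=0\},\qquad \tau_0=\{b\in T_\tau:N(u,b)=0\}.$$

These are faces of the tangent cones, and they contain $L$. A linear function on $L$ which is non-negative near $u$ and zero at $u$ vanishes identically. Hence $N(\sigma_0,L)=N(L,\tau_0)=0$. Writing $a=a_L+a_\perp$ for the orthogonal decomposition with respect to $L$, we obtain

$$N(u+a,u+b)=N(a,b)=N(a_\perp,b_\perp)\quad\text{on }\sigma_0\times\tau_0. \tag{5.4}$$

In particular (5.2) holds on $\sigma_0\times\tau_0$.

There is an $\eta>0$ such that $|a-b|\ge\eta$ for all unit vectors $a\in\sigma_0\cap L^\perp$, $b\in\tau_0\cap L^\perp$ with $N(a,b)<0$. Otherwise a sequence of such pairs would converge to some $(e,e)$. By (5.4) the points $u+\theta e$ would be bad for small $\theta>0$, although they lie in no $L_j$.

Only finitely many combinations $(\sigma_0,\tau_0,L,N)$ occur, so one $\eta$ serves for all of them. Put $\epsilon=\min(1,c\eta^2/2)$. Applying (5.2) to unit vectors and using (5.4), we find on $\sigma_0\times\tau_0$ that

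$$N(a,b)<0\quad\text{implies}\quad a_\perp'b_\perp-N(a,b)\le(1-\epsilon)|a_\perp||b_\perp|. \tag{5.5}$$

(B) *A folding which repairs these points.* Choose polyhedral seminorms $\nu_i$ with

$$(1-\epsilon/4)\operatorname{dist}(p,L_i)\le\nu_i(p)\le(1-\epsilon/8)\operatorname{dist}(p,L_i).$$

The function $\nu=\min_i\nu_i$ is conical, with Lipschitz constant less than one. By Lemma 3, $|p|^2-\nu(p)^2=|y(p)|^2$ for a conical $y$. Thus $\phi=(\nu,y)$ is a folding.

Take finitely many hyperplanes which cut $E$ into cones on which $\phi$ is linear. Add to $X$ their intersections with the $L_i$ which they do not contain.

Let $u\in L\setminus X$ be bad, and let $\psi$ be the directional derivative of $\phi$ at $u$. Every one of the chosen hyperplanes through $u$ contains $L$. Therefore $\psi$ is a linear isometry on $L$, we have $\psi(a)=\psi(a_L)+\psi(a_\perp)$, and $\psi(a_\perp)$ is orthogonal to $\psi(L)$. The vector $\psi(a_\perp)$ has length $|a_\perp|$ and first coordinate at least $(1-\epsilon/4)|a_\perp|$. Since $2(1-\epsilon/4)^2-1\ge1-\epsilon$,

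$$\psi(a)'\psi(b)\ge a_L'b_L+(1-\epsilon)|a_\perp||b_\perp|.$$

Together with (5.5), and with (5.1) when $N(a,b)\ge0$, this shows that

$$\Gamma(a,b):=N(a,b)+\psi(a)'\psi(b)-a'b\ \ge0\quad\text{on }\sigma_0\times\tau_0.$$

For small $a\in T_\sigma$ and $b\in T_\tau$,

$$D(u+a,u+b)-|\phi(u+a)-\phi(u+b)|^2=2\,[N(a,u)+N(u,b)+\Gamma(a,b)]. \tag{5.6}$$

Let $a_0,b_0$ be the projections of $a,b$ on $\sigma_0,\tau_0$. By Hoffman's bound [13], the distance to a fixed non-empty polyhedron is at most a constant times the violation of its constraints. So, for a constant $\kappa$,

$$|a-a_0|\le\kappa N(a,u),\qquad |b-b_0|\le\kappa N(u,b).$$

Enlarging $\kappa$, we also have

$$\Gamma(a,b)\ge\Gamma(a_0,b_0)-\kappa\,(|a-a_0||b|+|a||b-b_0|).$$

Hence (5.6) is non-negative for small $a,b$. That is, (5.3) holds near $(u,u)$.

(C) *The induction.* Cut each $\sigma$ and $\tau$ into cones on which $\phi$ agrees with a linear isometry of $E$. For two such pieces, with isometries $U$ and $V$, form a new triple from their images and a bilinear form $N^*$ satisfying

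$$N^*(Up,Vq)=N(p,q)+(Up)'(Vq)-p'q.$$

Then $D^*(Up,Vq)=D(p,q)$. The new triples satisfy (5.2), because $\phi$ does not increase distances.

Suppose that $(Up_l,Vq_l)\to(w,w)$ with $N^*<0$. Then

$$c|p_l-q_l|^2\le D(p_l,q_l)<|\phi(p_l)-\phi(q_l)|^2\to0 .$$

So $p_l$ and $q_l$ both tend to $u=U'w$, and they violate (5.3). In particular $N(p_l,q_l)<0$, and $u$ is bad. By (B), $u\in X$.

The new bad points therefore lie in the sets $UX$. These form a finite union of subspaces of dimension less than $h$, which is empty if $h=0$. Induction gives a folding for the new triples, and its composition with $\phi$ satisfies (5.3). ∎

**6. A realization theorem for webs.** The strict form of (c) which will be needed is

(c⁺) $\nabla W(t)\in\operatorname{ri}K$ whenever $W(t)>0$.

**Theorem (Realization).** *Let the terminals and $J$ be as in Sec. 2, and let $W:R^k\to[0,\infty)$.*

*(i) If $W$ is the energy of a web, it satisfies (a), (b) and (c).*

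*(ii) Conversely, if $W$ satisfies (a), (b) and (c⁺), it is the energy of a web lying in the convex hull of the terminals.*

*(iii) $W$ is a limit of energies of webs, uniformly on bounded sets, if and only if it satisfies (b) and (c).*

*In (ii) and (iii) the slacks may be taken non-negative if $W(0)=0$, and zero if $W$ is positively homogeneous of degree two.*

*Proof.* Part (i) was proved in Sec. 3. Steps (A) to (C) bring the function in (ii) to the form (4.1). They use only that $K$ is a polyhedral cone. We may assume that $W$ is not identically zero.

(A) *Passage to a homogeneous function.* For $p=(t,r)$ with $r>0$ put

$$V(p)=r^2W(t/r).$$

By (b), $\sqrt V=r\sqrt{W(t/r)}$ is convex, and so $V$ is convex. Cut the half-space $r\ge0$ into pointed, full-dimensional polyhedral cones, called cells, on each of which $V=\frac12p'H_\sigma p$. The symmetric matrices $H_\sigma$ are positive semi-definite.

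By (a) the gradient of $V$ is continuous and piecewise linear on $r>0$, hence Lipschitz. It extends to a conical map $g=(G,\rho)$ on $r\ge0$, where $\rho$ is the $r$-component. Extend $V$ by $V=\frac12p'g(p)$. On a cell $g=H_\sigma p$, so $g(p)=0$ exactly when $V(p)=0$.

The range of $\nabla W$ is a closed cone. It is closed because it is a finite union of polyhedra. If $G_0=\nabla W(t_0)\neq0$, the tangent plane to $\sqrt W$ at $t_0$ gives $W(t)\ge(\alpha+\gamma G_0't)_+^2$ with $\gamma>0$. So $W(t)-\theta G_0't$ is bounded below for each $\theta\ge0$. A quadratic function bounded below on a polyhedron attains its minimum [14], and therefore $\theta G_0$ is again a gradient.

It follows that

$$g(p)\neq0\quad\text{implies}\quad G(p)\in\operatorname{ri}K. \tag{6.1}$$

For $r>0$ this is (c⁺), since $G=r\nabla W(t/r)$. For $r=0$ we have $t'G=2V>0$. Then $G$ is a non-zero element of the closed cone just considered. It is therefore the gradient of $W$ at a point where $W>0$, and (c⁺) applies again.

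Now put

$$\Delta(p,q)=2\,[V(p)-V(q)-g(q)'(p-q)]=2V(p)+2V(q)-2p'g(q)\ \ge0. \tag{6.2}$$

If $g(p)=g(q)$, then $\Delta(p,q)=2V(q)-2V(p)=-\Delta(q,p)$, so $V(p)=V(q)$. Thus $2V=Q\circ g$ for a function $Q$ on the range $\Sigma$ of $g$. On the cone $H_\sigma\sigma$, the function $Q$ is the quadratic form of the pseudo-inverse of $H_\sigma$. It is positive definite on the span of that cone.

For every conical map $y$ on $\Sigma$ there is a $c>0$ such that

$$\Delta(p,q)\ge c\,|y(g(p))-y(g(q))|^2. \tag{6.3}$$

To prove this, refine the cells so that $y\circ g=Y_\sigma H_\sigma$ on each, and let $m$ be their number. There is a constant $\kappa>0$ with $|Y_\sigma H_\sigma v|^2\le\kappa\,v'H_\sigma v$ for all $v$ and $\sigma$. The segment from $q$ to $p$ splits into at most $m$ steps $v_i$, each in one cell, with matrix $H_i$. Let $H(\theta)$ be the matrix in force at $q+\theta(p-q)$. Taylor's formula gives

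$$\Delta(p,q)=2\int_0^1(1-\theta)\,(p-q)'H(\theta)(p-q)\,d\theta\ \ge\ \sum_iv_i'H_iv_i .$$

Cauchy's inequality now yields (6.3) with $c=1/(\kappa m)$.

(B) *Choice of the variables.* Fix $G^0\in\operatorname{ri}K$. The set $\Sigma$ is a closed cone. By (6.1) and compactness, there is a $\delta>0$ such that the function $\nu=\delta\|g\|_1$ satisfies $G-\nu G^0\in K$ on $\Sigma$. Subdivide $K$ into a simplicial fan with ray generators $G^1,G^2,\dots$. Then

$$G=\nu G^0+\sum_{i\ge1}\mu_iG^i, \tag{6.4}$$

where the $\mu_i$ are non-negative conical functions on $\Sigma$.

Put $a=\epsilon(\nu,\mu,\rho_+,\rho_-)$. Maps on $\Sigma$ will also be regarded, through $g$, as functions of $p$. For small $\epsilon>0$, the function $Q-|a|^2$ satisfies the hypothesis of Lemma 3, and (6.3) gives $|a(p)-a(q)|^2\le\frac12\Delta(p,q)$. So there is a conical map $y$ on $\Sigma$ with

$$2V=|a|^2+|y|^2.$$

Refine the cells so that $a$ and $y$ are linear on each. On a pair of cells $\sigma\times\tau$ the function

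$$N(p,q)=y(p)'y(q)+a(p)'a(q)-p'g(q)$$

is bilinear. By (6.2) and (6.3), for some $c>0$,

$$|y(p)-y(q)|^2+2N(p,q)=\Delta(p,q)-|a(p)-a(q)|^2\ \ge\ c\,|y(p)-y(q)|^2. \tag{6.5}$$

Consider all pairs of faces of cells on whose spans $y$ is injective. Identify these faces with their images under $y$, and apply Lemma 4. It gives a folding $\phi$ such that, on these pairs,

$$|\phi(y(p))-\phi(y(q))|^2\le|y(p)-y(q)|^2+2N(p,q). \tag{6.6}$$

Inequality (6.6) then holds on every $\sigma\times\tau$. Indeed, hold $y(p)$ and $y(q)$ fixed. By (6.5), $N$ is bounded below. Without increasing $N$, we may move $p$ to a vertex of the pointed polyhedron of points of $\sigma$ with the given value of $y$. We may then do the same with $q$. Each such vertex lies in a face on whose span $y$ is injective.

Replacing the coordinates of $\phi$ by their absolute values preserves (6.6). The conical map $z=(a,\phi\circ y)$ therefore satisfies

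$$z\ge0,\qquad |z(p)|^2=2V(p),\qquad p'g(q)\le z(p)'z(q). \tag{6.7}$$

The last inequality is (6.6) with the squares expanded.

Let $Z$ be the convex cone generated by the values of $z$. It is polyhedral. Denote by $\xi_0,\xi_i,\xi^+,\xi^-$ the coordinates of $\xi\in Z$ which correspond to $\nu,\mu_i,\rho_+,\rho_-$. By (6.4), $g=\Lambda z$, where

$$\Lambda\xi=\epsilon^{-1}\Big(\xi_0G^0+\sum_{i\ge1}\xi_iG^i,\ \ \xi^+-\xi^-\Big). \tag{6.8}$$

By (6.7), $p'\Lambda\xi\le z(p)'\xi$ for all $\xi\in Z$. Hence

$$p'\Lambda\xi-\tfrac12|\xi|^2\le\tfrac12|z(p)|^2=V(p),$$

with equality at $\xi=z(p)$. Taking $p=(t,1)$ gives

$$W(t)=\max_{\xi\in Z}\ \big\{p'\Lambda\xi-\tfrac12|\xi|^2\big\}. \tag{6.9}$$

(C) *Giving every constraint a compliance.* In (4.1) each inequality belongs to a variable which also contributes to the quadratic term. This must now be arranged for $Z$.

For some $\gamma>0$ we have $\xi_0\ge\gamma|\xi|$ on $Z$. This holds for the values of $z$ because $\nu$ and $\sqrt Q$ are comparable on $\Sigma$, and it passes to sums by the triangle inequality.

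Work in the span of $Z$, and let $l$ be its dimension. Choose $\eta>0$ with $l\eta\le(1-\eta)\gamma^2$. Describe $Z$ by finitely many linear inequalities $f_i(\xi)\ge0$. Scale the $f_i$ down until

$$\eta|\xi|^2-\sum_if_i^2=\sum_{i=1}^lq_i^2$$

for some linear forms $q_i$. Then

$$|\xi|^2=\sum_if_i^2+(1-\eta)\big(|\xi|^2-\xi_0^2\big)+\frac1{2l}\sum_{i=1}^l\sum_\pm\big(\sqrt{1-\eta}\,\xi_0\pm\sqrt l\,q_i\big)^2 .$$

The middle term is a sum of squares of multiples of coordinates, which are non-negative on $Z$. The forms in the last sum are also non-negative on $Z$, because $|q_i|\le\sqrt\eta\,|\xi|$.

We have thus found linear forms $\lambda_1,\dots,\lambda_M$ such that $|\xi|^2=\sum\lambda_j^2$ and $Z$ is defined by $\lambda\ge0$. The map $\xi\mapsto\lambda$ carries the span of $Z$ isometrically onto a subspace $R\lambda=0$.

By Farkas' lemma, every form which is non-negative on $Z$ is a non-negative combination of the $\lambda_j$. This applies to the coordinates of $\xi$. It also applies to $\xi_0-\theta\sum\lambda_j$ for small $\theta>0$, so that $\xi_0$ is a strictly positive combination. Substitution in (6.8) gives

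$$\Lambda\xi=\sum_j\lambda_j\,(G_j,-\beta_j).$$

Each $G_j$ is a positive multiple of $G^0$ plus an element of $K$, and so lies in $\operatorname{ri}K$. Now (6.9) has the form (4.1), and Lemma 2 proves (ii).

At $r=1$ we have $\rho=2W-t'\nabla W$. If $W(0)=0$, convexity of $\sqrt W$ gives $\rho\le0$. Then $\xi^+=0$ on $Z$, and we may take $\beta\ge0$. If $W$ is homogeneous, then $\rho=0$, and we may take $\beta=0$.

(D) *Limits.* Conditions (b) and (c) pass to limits. Conversely, assume them. Then $f=\sqrt{2W}$ is a finite convex function whose subgradients lie in $K$. On a given ball, approximate it uniformly by

$$f_1(t)=\max\{0,\ \alpha_1+G_1't,\ \dots,\ \alpha_m+G_m't\},$$

obtained from supporting affine functions by moving their slopes slightly into $\operatorname{ri}K$. If $W(0)=0$, then all $\alpha_i\le0$. If $W$ is homogeneous, then all $\alpha_i=0$.

Consider the Moreau envelope

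$$W_\delta(t)=\min_v\ \tfrac12\big(f_1(v)^2+|t-v|^2/\delta\big).$$

It is differentiable, and it tends to $\frac12f_1^2$ uniformly on the ball as $\delta\to0$. It is piecewise quadratic, since convex piecewise quadratic functions are closed under addition and conjugation [11, Theorem 11.14]. Its square root is a partial minimum of a convex function.

At the minimizing $v$,

$$\nabla W_\delta(t)=(t-v)/\delta\in f_1(v)\,\partial f_1(v).$$

If $f_1(v)=0$, then $t=v$ and $W_\delta(t)=0$. Otherwise the gradient is a positive multiple of a convex combination of the $G_i$, and so lies in $\operatorname{ri}K$. Thus (ii) applies to $W_\delta$. This function vanishes at the origin, or is homogeneous, whenever $W$ does. This proves (iii). ∎

**7. Other classes of structures.** A *strut* is a member for which the sign of the elongation in (3.1) is reversed. A *bar* is a cable and a strut in parallel, with equal compliances and opposite slacks. Properties (a) and (b) hold for all such structures, with the same proofs. The theorem gives the following results.

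| Type | Structure | Exact energies |
|---|---|---|
| I | Cables, with the movable terminals interior to the convex hull of the anchors | Precisely the functions with (a) and (b) |
| II | Cables, struts and bars, without anchors | Precisely the functions with (a) and (b) which are invariant under infinitesimal rigid motions |
| III | Cables, without anchors | (a), (b), (c) are necessary; (a), (b), (c⁺) are sufficient |
| IV | Struts, without anchors | The functions $W(-t)$ with $W$ of Type III |

For Type I, the pair loads between a movable terminal and the anchors generate every force at that terminal. So $K=R^k$, and (c⁺) always holds.

For Type II, invariance is clearly necessary, and it means that $\nabla W$ lies in the span of $\mathcal F$. Replacing the cables of a primitive web by struts reverses its load. The proof of Lemma 2 therefore also allows $G_j\in-\operatorname{ri}\mathcal F$. Any $G_j$ in the span is a difference $G^+-G^-$ of two elements of $\operatorname{ri}\mathcal F$. Replace $\lambda_j$ by two variables constrained to be equal, with vectors $\pm\sqrt2\,G^\pm$ and constants $\beta_j/\sqrt2$. This does not change (4.1). Lemma 2 thus holds with the span of $\mathcal F$ in place of $K$, and steps (A) to (C) apply to that cone.

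Three observations indicate the scope of these results.

First, (b) is stronger than convexity of $W$. Along a line it requires $\dot W^2\le2W\ddot W$. No structure of these types can therefore pull with a constant non-zero force over an interval of extensions.

Second, (c⁺) cannot be replaced by (c) in Type III. Take the terminals $(0,0),(1,0),(0,1),(1,1)$ in this order, and let

$$W(u)=\tfrac12\big((F^{12}+F^{34})'u\big)_+^2 .$$

This function satisfies (a), (b) and (c). A web with this energy would carry $F^{12}+F^{34}$. That load does no work on a uniform vertical stretch, so all its taut cables would be horizontal. Those on the lower line would then carry $F^{12}$ by themselves. By (3.2) the energy would be positive for all sufficiently large $(F^{12})'u$, regardless of $(F^{34})'u$, which is false.

Third, $d\ge2$ is essential. For $d=1$ a web is a network of resistors, diodes and voltage sources. Each term of (3.1) is then submodular, and partial minimization preserves this property. So $\frac12(t_1+t_2)^2$ cannot be realized with two movable terminals, even if they lie between anchors.

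**8. An application to elastic materials.** A *periodic net* is a graph of cables invariant under $\mathbb Z^d$, with finitely many joints and cables up to translation. Under a symmetric strain $\varepsilon$, a joint at $x$ is displaced by $\varepsilon x$ plus a periodic correction. The least energy per cell over all corrections is the effective energy $w(\varepsilon)$, and $\nabla w$ is the stress.

**Corollary.** *Let $d\ge2$, and let $w$ be a finite non-negative function on symmetric $d\times d$ matrices.*

*(i) If $w$ satisfies (a) and (b), and its stress is positive definite wherever $w>0$, then $w$ is the effective energy of a periodic net.*

*(ii) The function $w$ is a limit of effective energies, uniformly on bounded sets, if and only if $\sqrt w$ is convex and $w(\varepsilon+P)\ge w(\varepsilon)$ for all positive semi-definite $P$.*

*Proof.* Take as terminals the points of $\{0,\dots,m\}^d$, and put $J\varepsilon=(\varepsilon x_i)_i$. The cone $K=K_m$ is generated by the matrices $zz'$, where $z$ is an integer vector with entries of modulus at most $m$. These cones increase with $m$, and their interiors exhaust the positive definite matrices.

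In (i), the range of $\nabla w$ is a closed cone, by step (A) of Sec. 6. Its non-zero elements are positive definite. By compactness, (c⁺) holds for some $m$, and the theorem gives a web with energy $w$.

Take all integer translates of this web, joined only at their terminals. The periodic correction is the same at all lattice points, and may be taken to be zero there. The cell problem is then Problem I for the original web. This proves (i).

The conditions in (ii) are necessary, because the cell problem has the form (3.1) and a positive semi-definite strain shortens no cable. For sufficiency, carry out the approximation in step (D) with the positive semi-definite cone in place of $K$. The resulting functions $W_\delta$ satisfy the hypotheses of (i). ∎

For example, let $Q$ be any positive definite quadratic form on strains, of any anisotropy. The corresponding material which resists no compression has the energy

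$$w(\varepsilon)=\min\{Q(\varepsilon+P):P\text{ positive semi-definite}\}.$$

By the corollary it is a limit of cable nets. Reversal of signs gives the same conclusions for nets of struts and for materials which, like idealized masonry, resist no tension.

## Bibliography

1. W. S. Dorn, *Duality in quadratic programming*, Quart. Appl. Math. 18, 155–162 (1960)
2. M. Camar-Eddine and P. Seppecher, *Determination of the closure of the set of elasticity functionals*, Arch. Ration. Mech. Anal. 170, 211–245 (2003)
3. F. Guevara Vasquez, G. W. Milton and D. Onofrei, *Complete characterization and synthesis of the response function of elastodynamic networks*, J. Elasticity 102, 31–54 (2011)
4. G. W. Milton and A. V. Cherkaev, *Which elasticity tensors are realizable?*, J. Eng. Mater. Technol. 117, 483–493 (1995)
5. G. W. Milton, *The set of forces that ideal trusses, or wire webs, under tension can support*, Int. J. Solids Struct. 128 (2017); arXiv:1705.00381
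6. G. Bouchitté, O. Mattei, G. W. Milton and P. Seppecher, *On the forces that cable webs under tension can support and how to design cable webs to channel stresses*, Proc. R. Soc. A 475 (2019); arXiv:1810.12421
7. L. O. Chua and D. J. Curtin, *Synthesis of reciprocal piecewise-linear n-port resistors*, Memorandum UCB/ERL M78/84, Berkeley, 1978
8. V. A. Zalgaller, *Isometric imbedding of polyhedra*, Dokl. Akad. Nauk SSSR 123, 599–601 (1958)
9. S. Krat, *Approximation problems in length geometry*, Ph.D. thesis, Pennsylvania State University, 2004
10. B. Minemyer, *Isometric embeddings of polyhedra into Euclidean space*, J. Topol. Anal. 7 (2015); arXiv:1211.0586
11. R. T. Rockafellar and R. J.-B. Wets, *Variational analysis*, Springer, Berlin, 1998
12. A. Y. Aravkin, J. V. Burke and G. Pillonetto, *Sparse/robust estimation and Kalman smoothing with nonsmooth log-concave densities: modeling, computation, and theory*, J. Mach. Learn. Res. 14 (2013); arXiv:1301.4566
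13. A. J. Hoffman, *On approximate solutions of systems of linear inequalities*, J. Res. Nat. Bur. Standards 49, 263–265 (1952)
14. M. Frank and P. Wolfe, *An algorithm for quadratic programming*, Naval Res. Logist. Quart. 3, 95–110 (1956)
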